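\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\sep}{sep}
\DeclareMathOperator{\spn}{span}

\title{A Simple Convergence Proof for the Refined Joint Bidiagonalization Method for GSVD Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Fang and Jia for the refined joint bidiagonalization (RJBD) method. The theorem concerns a simple generalized singular value of a regular matrix pair, in exact arithmetic. It states that, as the deviation $\epsilon$ of the right generalized singular vector from the search subspace tends to zero, some Ritz value and its right refined Ritz vector converge. So do the left refined Ritz vectors if the generalized singular value is nonzero and finite. We write the errors as weighted sums of the same squared coordinates, and bound each sum by its extreme weights. This replaces the separate perturbation results used in the existing proof. We recover the original error bounds under the original hypotheses, and remove the factor $(1-\epsilon^2)^{-1/2}$ from the bound for the right vector.
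\end{abstract}

\section{Introduction}\label{sec:1}

Consider matrices $A\in\mathbb{R}^{m\times n}$ and $L\in\mathbb{R}^{p\times n}$, $n\geqslant2$, for which $M=A^\T A+L^\T L$ is positive definite; such a pair is called regular. The generalized singular value decomposition (GSVD) \cite{PS} provides a basis $x_1,\dots,x_n$ of $\mathbb{R}^n$ and numbers $c_i,s_i\geqslant0$ with
\begin{equation}\label{gsvd}
(Ax_i)^\T Ax_j=c_i^2\delta_{ij},\qquad (Lx_i)^\T Lx_j=s_i^2\delta_{ij},\qquad c_i^2+s_i^2=1 .
\end{equation}
The ratios $c_i/s_i\in[0,\infty]$ are the generalized singular values, and the $x_i$ are the right generalized singular vectors. We give the desired component the index $1$, wherever it lies in the spectrum, and write $c,s,x$ for $c_1,s_1,x_1$. It is \emph{simple} if $c_i\ne c$ for all $i\geqslant2$, and \emph{nontrivial} if $cs>0$. A nontrivial component has the left generalized singular vectors $p^A=Ax/c$ and $p^L=Lx/s$.

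The joint bidiagonalization (JBD) process of Zha \cite{Zha}, in the form given by Kilmer, Hansen and Espa\~nol \cite{KHE}, builds subspaces from which a few components of a large pair can be approximated. Fang and Jia \cite{FJ} combine it with the refined extraction of Jia \cite{Jia97} to obtain the RJBD method. Their main theorem says that the refined Ritz vectors for a simple nontrivial component converge whenever the deviation of $x$ from the right subspace tends to zero, with no separation condition on the Ritz values. Ordinary Ritz vectors from general subspaces lack this property, even for symmetric eigenvalue problems; see, e.g., \cite[Example 1]{Shao}.

The proof in \cite{FJ} invokes the theory of Jia and Stewart \cite{JS} for general matrices, an eigenvalue perturbation bound from \cite{Saad}, and an analog of a theorem of Jia and Zhang \cite{JZ} for the left vectors. This is the simplest earlier proof that we know of. Recent work on the Hermitian eigenvalue problem also refers to \cite{JS} for the convergence of refined Ritz vectors \cite[section 4]{JL}.

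In this paper, we derive the whole theorem from one fact: a weighted average lies between the smallest and the largest of the numbers averaged. The point is that the squared residual, after a constant is subtracted, is a weighted sum of the very terms that make up the squared sine of the error. The errors of the left vectors are sums of the same terms with other weights. Beyond \eqref{gsvd}, which is the spectral theorem for a symmetric matrix, no result from the literature is needed.

The device is classical for the smallest eigenpair of a symmetric matrix; see Sleijpen, van den Eshof and Smit \cite{SES}, who also give a sharp bound. Zwaan and Hochstenbach \cite{ZH} carry bounds for extreme Ritz pairs over to the GSVD. It is also known that a refined Ritz vector is a lowest Ritz vector of the squared shifted matrix. This underlies Jia's cross-product computation of refined vectors, described in \cite[section 5.1]{JL}, and, as we recall, the discussion of refined extraction in \cite{SE}. We claim neither idea as new. Our contribution is to show that they yield every part of the theorem of Fang and Jia in a few lines.

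Section~\ref{sec:2} recalls the method and states the theorem. Section~\ref{sec:3} contains the proof, section~\ref{sec:4} compares it with the earlier one, and section~\ref{sec:5} concludes.

In what follows, $\|\cdot\|$ is the 2-norm, $\sigma_{\min}(\cdot)$ is the smallest singular value, and all angles lie in $[0,\pi/2]$. Convergence of vectors means that the angles tend to zero. Arithmetic is exact.

\section{A review of the RJBD method and its convergence theorem}\label{sec:2}

Take a thin QR factorization of the stacked matrix, and define $H$ as in \cite{FJ}:
\[
\begin{pmatrix}A\\L\end{pmatrix}=\begin{pmatrix}Q_A\\Q_L\end{pmatrix}R,
\qquad H=Q_A^\T Q_A-Q_L^\T Q_L .
\]
Since $M=R^\T R$, angles in the $M$-inner product satisfy $\angle(a,b)_M=\angle(Ra,Rb)$. By \eqref{gsvd}, the vectors $z_i=Rx_i$ form an orthonormal basis and
\[
Hz_i=\lambda_iz_i,\qquad \lambda_i=c_i^2-s_i^2\in[-1,1].
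\]
We write $\lambda=\lambda_1$.

Let $V_k\in\mathbb{R}^{n\times k}$ have orthonormal columns. The right subspace is $R^{-1}\spn(V_k)$, and the deviation of $x$ from it is
\begin{equation}\label{eps}
\epsilon=\min\{\sin\angle(v,z_1):\ v\in\spn(V_k),\ \|v\|=1\}.
\end{equation}
We fix a unit vector $u\in\spn(V_k)$ that attains this minimum.

The eigenvalues of $V_k^\T HV_k$ lie in $[-1,1]$, so each has the form $\mu=\tilde c^2-\tilde s^2$ with $\tilde c,\tilde s\geqslant0$ and $\tilde c^2+\tilde s^2=1$. The ratios $\tilde c/\tilde s$ are the generalized singular values of $\{Q_AV_k,Q_LV_k\}$. They are the Ritz values of the JBD method and of the other projection methods treated in \cite[section 3]{FJ}. We also call $\mu$ a Ritz value. In the RJBD method $\spn(V_k)$ is a Krylov subspace, but here it is arbitrary.

\begin{definition}[{\cite[Definition 4.1]{FJ}}]\label{def}
Given a Ritz value, let $\hat v$ minimize
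\[
\|(\tilde s^2Q_A^\T Q_A-\tilde c^2Q_L^\T Q_L)v\|=\tfrac12\|(H-\mu I)v\|
\]
over the unit vectors $v\in\spn(V_k)$. Then $\hat x=R^{-1}\hat v$ is a right refined Ritz vector. Put $\hat c=\|A\hat x\|$ and $\hat s=\|L\hat x\|$. The left refined Ritz vectors are $\hat p^A=A\hat x/\hat c$ and $\hat p^L=L\hat x/\hat s$, each defined when its denominator is nonzero.
\end{definition}

The two norms agree because $Q_A^\T Q_A=(I+H)/2$ and $Q_L^\T Q_L=(I-H)/2$. If the minimizer is not unique, any one may be taken. We abbreviate $\theta=\angle(\hat x,x)_M=\angle(\hat v,z_1)$ and
\[
d=|\lambda-\mu|,\qquad g=\min_{i\geqslant2}|\lambda_i-\mu|,\qquad
N=\|H-\mu I\|,\qquad \gamma=\min_{i\geqslant2}|\lambda_i-\lambda| .
\]
In the notation of \cite{FJ}, $g=\sep(\tilde c^2-\tilde s^2,H_\perp)$ and $\gamma=\sep(c^2-s^2,H_\perp)$. The triangle inequality gives $g\geqslant\gamma-d$, so the hypothesis $g\geqslant\gamma-d>0$ made there is just $d<\gamma$.

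The following statement consists of Theorem 4.6 of \cite{FJ} and the conclusions drawn from it there.

\begin{theorem}[Fang and Jia]\label{main}
Let $\{A,L\}$ be regular, let $c/s$ be simple, and let $\epsilon<1$.
\begin{enumerate}
\item[(a)] For every Ritz value with $d<\gamma$,
\begin{equation}\label{FJright}
\sin\theta\leqslant\frac{N\epsilon+d}{\sqrt{1-\epsilon^2}\,(\gamma-d)} .
\end{equation}
\item[(b)] If $cs>0$, then the left refined Ritz vectors, when defined, satisfy
\begin{equation}\label{FJleft}
\sin\angle(\hat p^A,p^A)\leqslant\frac{\|Q_A\|}{\hat c}\sin\theta,\qquad
\sin\angle(\hat p^L,p^L)\leqslant\frac{\|Q_L\|}{\hat s}\sin\theta .
\end{equation}
\item[(c)] Along any sequence of subspaces with $\epsilon\to0$, there are Ritz values $\mu\to\lambda$. For every such choice, $\hat x$ converges to $x$. If $cs>0$, then $\hat p^A$ and $\hat p^L$ are eventually defined and converge to $p^A$ and $p^L$.
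\end{enumerate}
\end{theorem}

\section{Convergence analysis on the RJBD method}\label{sec:3}

Let $v=\sum_iy_iz_i$ be a unit vector and $\mu$ any real number. Then $\sin^2\angle(v,z_1)=\sum_{i\geqslant2}y_i^2$ and, since $\sum_iy_i^2=1$,
\[
\|(H-\mu I)v\|^2-d^2=\sum_{i\geqslant2}\bigl((\lambda_i-\mu)^2-d^2\bigr)y_i^2 .
\]
The term $i=1$ is absent because its weight is zero. The other weights lie between $g^2-d^2$ and $N^2-d^2$, so
\begin{equation}\label{key}
(g^2-d^2)\sin^2\angle(v,z_1)\ \leqslant\ \|(H-\mu I)v\|^2-d^2\ \leqslant\ (N^2-d^2)\sin^2\angle(v,z_1).
\end{equation}
This holds whatever the sign of $g^2-d^2$.

\subsection{Convergence of the Ritz values}

\begin{theorem}\label{thm:value}
A Ritz value closest to $\lambda$ satisfies $d\leqslant\|H-\lambda I\|\epsilon\leqslant2\epsilon$.
\end{theorem}

\begin{proof}
Since $V_k^\T HV_k$ is symmetric and $u=V_kw$ for a unit vector $w$,
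\[
d=\sigma_{\min}\bigl(V_k^\T(H-\lambda I)V_k\bigr)\leqslant\|(H-\lambda I)u\|\leqslant\|H-\lambda I\|\epsilon .
\]
The last step is the right half of \eqref{key} with the shift $\lambda$ in place of $\mu$.
\end{proof}

\subsection{Convergence of the right refined Ritz vectors}

\begin{theorem}\label{thm:right}
For every Ritz value,
\begin{equation}\label{quasi}
(g^2-d^2)\sin^2\theta\leqslant(N^2-d^2)\epsilon^2 ,
\end{equation}
and consequently
\begin{equation}\label{right}
(\gamma-d)\sin\theta\leqslant N\epsilon+d .
\end{equation}
\end{theorem}

\begin{proof}
The middle term of \eqref{key} is no larger at $v=\hat v$ than at $v=u$, which gives \eqref{quasi}. Hence $g^2\sin^2\theta\leqslant N^2\epsilon^2+d^2\leqslant(N\epsilon+d)^2$, and \eqref{right} follows from $\gamma-d\leqslant g$.
\end{proof}

\subsection{Convergence of the left refined Ritz vectors}

\begin{theorem}\label{thm:left}
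For every Ritz value, $|\hat c^2-c^2|\leqslant\sin^2\theta$ and $|\hat s^2-s^2|\leqslant\sin^2\theta$. If $cs>0$, then the left refined Ritz vectors, when defined, satisfy \eqref{FJleft}.
\end{theorem}

\begin{proof}
Write $\hat v=\sum_iy_iz_i$, so that $A\hat x=\sum_iy_iAx_i$. By \eqref{gsvd}, the $Ax_i$ are mutually orthogonal with lengths $c_i$. Therefore
\[
\hat c^2-c^2=\sum_{i\geqslant2}(c_i^2-c^2)y_i^2,\qquad
\hat c^2\sin^2\angle(\hat p^A,p^A)=\sum_{i\geqslant2}c_i^2y_i^2 ,
\]
where the second identity requires $c,\hat c>0$ and uses $Ax_1=cp^A$. Now bound the weights by $|c_i^2-c^2|\leqslant1$ and $c_i=\|Q_Az_i\|\leqslant\|Q_A\|$. The same argument applies to $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from \eqref{right}, even without the factor $\sqrt{1-\epsilon^2}$, and part (b) is contained in Theorem~\ref{thm:left}. For (c), Theorem~\ref{thm:value} supplies Ritz values with $d\to0$. For any such Ritz values, \eqref{right} gives $\theta\to0$, because $N\leqslant2$ and $\gamma>0$ is fixed. Then $\hat c\to c$ and $\hat s\to s$ by Theorem~\ref{thm:left}. If $cs>0$, the left vectors are thus eventually defined, and both bounds in \eqref{FJleft} tend to zero.
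\end{proof}

\section{A comparison with the earlier proof}\label{sec:4}

Table~\ref{tab} lists the steps on which Theorem~\ref{main} rests in \cite{FJ}, including those inside the cited results, and what takes their place here.

\begin{table}[ht]
\centering
\caption{The steps of the two proofs.}\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{0.16\textwidth}p{0.44\textwidth}p{0.29\textwidth}}
\hline
Step & Earlier proof & Section~\ref{sec:3}\\ \hline
Ritz value & Residual estimate for the projected matrix \cite[(4.3), (4.4)]{JS}, then a perturbation bound \cite[Corollary 3.3]{Saad} & Right half of \eqref{key} at $\lambda$\\
Small residual & Split the eigenvector along the subspace and its complement, renormalize, and estimate both parts \cite[Theorem 7.1]{JS} & Right half of \eqref{key} at $\mu$\\
Residual to angle & Deflate the eigenpair and invert the shifted complementary block \cite[Theorem 3.1]{JS} & Left half of \eqref{key} at $\mu$\\
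Left vectors & Analog of \cite[Theorem 4.2]{JZ} & The same sum with weights $c_i^2$ or $s_i^2$\\ \hline
\end{tabular}
\end{table}

Each earlier step is short, and both proofs compare $\hat v$ with the best approximation $u$, an idea that we take from \cite{JS}. The saving is that four different estimates become instances of one, and that no formula for $u$ is needed. It comes from the symmetry of $H$, which every regular pair provides. We make no claim about the nonsymmetric matrices that \cite{JS} also covers.

The following remarks are not needed for Theorem~\ref{main}. They show what else the same inequalities give.

\begin{remark}
Let $c/s$ be simple and let $\mu$ be a Ritz value closest to $\lambda$. By \eqref{right}, $\gamma\sin\theta\leqslant N\epsilon+2d$. Theorems~\ref{thm:value} and \ref{thm:left} then give
\[
\sin\theta\leqslant\frac{6\epsilon}{\gamma},\qquad |\hat c^2-c^2|\leqslant\frac{36\epsilon^2}{\gamma^2}.
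\]
These bounds hold for every subspace, without assuming that $d<\gamma$ or that $\epsilon$ is small.
\end{remark}

\begin{remark}
The proof of \eqref{quasi} does not use that $\mu$ is a Ritz value. For any real shift with $d<g$, a unit minimizer of $\|(H-\mu I)v\|$ in $\spn(V_k)$ therefore satisfies
\[
\epsilon\leqslant\sin\theta\leqslant\sqrt{\frac{N^2-d^2}{g^2-d^2}}\;\epsilon .
\]
This is the classical bound for the lowest Ritz vector (cf.\ \cite{SES}), applied to $(H-\mu I)^2$. Unlike \eqref{FJright}, it tends to zero with $\epsilon$ for a fixed shift $\mu\ne\lambda$. The condition $d<g$ cannot be relaxed. If $d\geqslant g=|\lambda_j-\mu|$ with $j\geqslant2$, then for $V_2=(z_1,z_j)$ we have $\epsilon=0$, while $z_j$ is a minimizer orthogonal to $z_1$.
\end{remark}

\begin{remark}
The auxiliary Theorem 3.2 of \cite{FJ} bounds the error of a closest Ritz value by $\|H\|\epsilon/\sqrt{1-\epsilon^2}$, which may be smaller or larger than the bound of Theorem~\ref{thm:value}. If that constant is wanted, the computation of \cite{JS} gives it in one line: since $\|V_k^\T z_1\|=\sqrt{1-\epsilon^2}$,
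\[
d\sqrt{1-\epsilon^2}\leqslant\|(V_k^\T HV_k-\lambda I)V_k^\T z_1\|
=\|V_k^\T H(I-V_kV_k^\T)z_1\|\leqslant\|H\|\epsilon .
\]
\end{remark}

\section{Conclusion}\label{sec:5}

We have proved the convergence theorem of Fang and Jia for a simple GSVD component and arbitrary right subspaces, including the left vectors when the component is nontrivial. The two-sided estimate \eqref{key} gives the results for the Ritz value and the right refined Ritz vector, and a change of weights gives those for the left vectors. As in \cite{FJ}, the condition $\epsilon\to0$ is a hypothesis. Whether a restarted algorithm achieves it, and how rounding errors affect the method, are separate questions that we have not addressed.

\end{document}
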